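# Constant-Factor Algorithms for Rank-Width Vertex Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary similarity matrix of small rank-width has a hierarchy in which every cluster interacts with the other objects in only a few ways. A handful of outlying objects can destroy this structure, and finding the cheapest set of objects whose removal restores it is NP-hard. We give a framework that locates outliers by comparing all objects against a random seed. For every fixed $\eta$, it yields a randomized polynomial-time constant-factor approximation for weighted vertex deletion to rank-width at most $\eta$. It also finds a solution of size $k$, if one exists, in randomized time $2^{O(k)}n^{O(1)}$. To our knowledge, the best previous ratio was $O(\log^3 n)$ for $\eta=1$, and neither a polylogarithmic ratio nor a single-exponential algorithm was known for $\eta\ge2$. Both guarantees extend to every hereditary class of bounded rank-width that is definable in counting monadic second-order logic.

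## 1. Introduction

Hierarchical structure makes a large similarity matrix tractable. For binary similarities, that is, for graphs, a standard measure of this structure is *rank-width* (Oum & Seymour, 2006). A graph has rank-width at most $\eta$ if its vertices can be arranged in a hierarchy such that the submatrix between each cluster and its complement has rank at most $\eta$. Such graphs may be dense, yet many NP-hard problems can be solved on them in polynomial time (Courcelle et al., 2000). The structure is fragile, since each object with arbitrary similarities can raise the rank of every split.

We study the problem of removing these outliers. In WEIGHTED RANK-WIDTH-$\eta$ DELETION, we are given a vertex-weighted graph and must delete a set of minimum weight so that the rest has rank-width at most $\eta$. Agrawal et al. (2020) obtained an $O(\log^3 n)$-approximation for $\eta=1$, and asked whether a polylogarithmic ratio is possible for every $\eta$. We show that a constant ratio is possible.

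Our starting point is the active clustering framework of Krishnamurthy et al. (2012). They draw a random seed, pass it to an off-the-shelf routine, and classify every object using only its similarities to the seed. This works because objects in the same cluster look alike from outside that cluster. We use the same principle to detect outliers. A random seed often misses a given small cluster entirely. If it does, and it still distinguishes two members that should look alike, then *every seed object that distinguishes them is an outlier*. We do not know the clusters, but an off-the-shelf routine from learning theory supplies, for each object, a constant number of seed objects that account for all the distinctions. We show that these few objects lead to an outlier with constant probability.

The resulting framework needs very little from the target class. We instantiate it for rank-width, which includes deletion to distance-hereditary graphs, and for classes that exclude a circle graph as a vertex-minor.

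## 2. Related Work

The sparse counterpart of our problem, deletion to bounded treewidth, is well understood. Fomin et al. (2012) gave a constant-factor approximation for unit weights. They shrink all *protrusions*, which are simple parts of the graph with small boundary, and then sample a vertex in proportion to its degree. Gupta et al. (2019) improved the ratio to $O(\log\eta)$.

The work closest to ours is that of Włodarczyk (2025), who obtained a constant ratio for weighted treewidth deletion by sampling a protrusion and guessing how the optimum behaves inside it. Our deletion phase follows his scheme. These algorithms rely on the sparsity of graphs of bounded treewidth. In a dense graph, an optimal solution may touch a vanishing fraction of the edges. Our main contribution is a sampling rule that does not need sparsity.

For rank-width, previous progress concerns $\eta=1$, the distance-hereditary graphs. Besides the $O(\log^3 n)$ ratio above, Ahn et al. (2022) gave a 68-approximation for deletion to the subclass of ptolemaic graphs, leaving a constant ratio for distance-hereditary graphs open. Single-exponential algorithms were found by Kanté et al. (2017) for linear rank-width one and by Eiben et al. (2018) for rank-width one. For larger $\eta$, fixed-parameter tractability follows from logical meta-theorems (Courcelle & Oum, 2007), but without a single-exponential bound.

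We borrow two further tools. *Titanic sets* come from Robertson and Seymour (1991) and Hliněný and Oum (2008), and Korhonen (2025) develops the splitting and merging of such sets. Our Lemmas 1–3 are versions of those arguments, and we prove them in full. The existence of small *teaching sets* in families of bounded VC dimension is due to Chen et al. (2016), with a quadratic bound by Hu et al. (2017).

## 3. Main Results

We begin with notation. Let $G=(V,E)$ be a simple graph on $n$ vertices, with adjacency matrix $M$ over $\mathbb F_2$ and nonnegative rational vertex weights $w$. Write $\Gamma(u)$ for the neighborhood of $u$. The *cut-rank* of $A\subseteq V$ is
$$\rho(A)=\rho_G(A)=\operatorname{rank}M[A,V\setminus A].$$
This function is symmetric and submodular (Oum & Seymour, 2006). The vertices of $A$ have at most $2^{\rho(A)}$ distinct neighborhoods outside $A$. We call the corresponding classes of vertices the *colors* of $A$.

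**Definition 1** *A **rank decomposition** of $G$ is a tree with leaf set $V$ whose internal nodes have degree three. Each edge splits the leaves into $A$ and $V\setminus A$, and the width is the largest $\rho(A)$ among these splits. The **rank-width** of $G$ is the least possible width, and is zero if $n\le1$.*

**Definition 2** *A subset $S$ of a nonempty set $P\subseteq V$ is **weak in** $P$ if $\rho(S)<\rho(P)$. The set $P$ is **titanic** if it is not the union of three disjoint, possibly empty, weak subsets.*

Singletons and nonempty sets of cut-rank zero are titanic.

We place three conditions on the target class $\mathcal C$:

**C1** $\mathcal C$ contains the empty graph and is closed under induced subgraphs.

**C2** Every graph in $\mathcal C$ has rank-width at most $\eta$, where $\eta\ge1$.

**C3** $\mathcal C$ is defined by a $\mathrm{CMSO}_1$ sentence. Such a sentence may quantify over vertices and vertex sets, test adjacency and membership, and test set sizes modulo fixed integers.

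A *solution* is a set $X$ with $G-X\in\mathcal C$, and $\mathrm{OPT}(G)$ is the least weight of a solution. The class is fixed, so all constants, including the degrees of polynomials, may depend on it.

The framework uses two published results. Recall that a family *shatters* a set $S$ if every subset of $S$ is the intersection of $S$ with some member.

**F1** (Chen et al., 2016; Hu et al., 2017). For each $d$ there is an integer $t(d)=O(d^2)$ with the following property. If a nonempty family of subsets of a finite set $Y$ shatters no set of size $d+1$, then it has a member $F$ and a *teaching set* $T\subseteq Y$, with $|T|\le t(d)$, such that $T$ meets $F\triangle F'$ for every other member $F'$.

**F2** (Courcelle & Engelfriet, 2012, Chapter 5). Under C3, for each $\ell$ there is a map from graphs with vertices colored in $[\ell]$ to a finite set of *types* with two properties. First, the type determines whether the graph is in $\mathcal C$. Second, for each of the following operations, the types of the arguments determine the type of the result: disjoint union, recoloring by a map $[\ell]\to[\ell]$, and adding all edges between two distinct colors.

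Set
$$r=4^\eta,\qquad K=3^r+1,\qquad d=3\eta+3,\qquad t=t(d),$$
$$L=\max\{d+2+2^{d+1},\;2^r(t+1)\},\qquad p=\frac1{32K^3L},$$
and let $m$ be the number of types in F2 for $\ell=2K\cdot2^r$.

### 3.1. A Seeded Deletion Framework

Each round of the algorithm has three phases. It groups the vertices into blocks, uses a random seed to select a block, and may then delete part of that block.

The procedure MERGE$(G)$ starts from the partition into singleton blocks. As long as some family of between $2$ and $2K$ blocks has a titanic union of cut-rank at most $r$, it replaces that family by its union.

For a block $P$ and a type $\tau$, the *candidate* $S(P,\tau)$ is a minimum-weight set $S\subseteq P$ such that $G[P\setminus S]$, colored by the colors of $P$, has type $\tau$. It is undefined if no such set exists.

---

**Algorithm 1** SEEDDELETE$(G,w)$

1. Delete all vertices of weight zero.
2. Let $\mathcal P\leftarrow$ MERGE$(G)$, and compute the candidates of all blocks.
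3. If $|\mathcal P|\le1$, delete an optimal solution (Lemma 5) and **output** all deleted vertices.
4. Let $\lambda$ be the least weight of a nonempty candidate.
5. Draw a uniform entry $P$ of the list SUSPECTS$(G,\mathcal P)$, and a uniform type $\tau$.
6. If $S=S(P,\tau)$ is defined and nonempty, delete $S$ with probability $\lambda/w(S)$.
7. Return to step 2.

---

**Algorithm 2** SUSPECTS$(G,\mathcal P)$, where $N=|\mathcal P|$

1. Start a list containing each block once.
2. If the neighborhoods of $G$ shatter a set of size $d+1$, let $Z$ consist of that set and one witnessing vertex for each of its subsets. For each $z\in Z$, append $N$ copies of the block containing $z$, and **return** the list.
3. For each block $P$ and each nonzero vector in the row space of $M[P,V\setminus P]$, append one block that meets the support of the vector.
4. Select each block independently with probability $1/(4K)$. The **seed** $Y$ is the union of the selected blocks.
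5. Choose one *representative* $u$ from each color of each block. Call $\Gamma(u)\cap Y$ its *profile*.
6. Apply F1 to the family of distinct profiles, remove the member it provides, and repeat until every profile has a teaching set.
7. For each representative, and each vertex $y$ in the teaching set of its profile, append the block containing $y$. **Return** the list.

---

Step 6 is valid because, once step 2 has been passed, no family of profiles shatters a set of size $d+1$.

**Theorem 1** *Let $\mathcal C$ satisfy C1, C2 and C3. Then:*

**R1** *SEEDDELETE outputs a solution of expected weight at most $(m/p)\,\mathrm{OPT}(G)$.*

**R2** *SEEDDELETE runs in expected polynomial time.*

**R3** *If a solution with at most $k$ vertices exists, one can be found with probability at least $1/2$ in time $(m/p)^k n^{O(1)}$.*

We make two remarks before the proof. First, by Markov's inequality, a run that is cut off at four times the bound in R2 returns a $(4m/p)$-approximation with probability at least $1/2$. Independent repetitions make the failure probability exponentially small. Second, subsampling is essential to the argument. With $Y=V$, a teaching set could distinguish two members of a cluster by a third member, which would reveal nothing about the outliers.

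The technical lemmas are stated and proved in the appendix.

**Proof for R1:** We analyze the merging, seeding and deletion phases of one round.

*Merging phase.* Every block is titanic and has cut-rank at most $r$. When MERGE stops,
$$\rho_G(Q)>r\quad\text{for every union $Q$ of between $K$ and $2K$ blocks.}\tag{1}$$
Otherwise, Lemma 2 would divide the blocks of $Q$ into at most $3^r<K$ groups with titanic unions of cut-rank at most $r$. Some group would contain at least two blocks and could be merged.

It follows that $N\le1$ whenever $G\in\mathcal C$. Indeed, if $N\ge K$, Lemma 3 gives a union of between $K$ and $2K$ blocks with cut-rank at most $2\eta\le r$, contradicting (1). If $2\le N<K$, all blocks could be merged, since $\rho(V)=0$. Thus, in a round that passes step 3 of Algorithm 1, every solution is nonempty.

*Seeding phase.* Consider such a round and fix any solution $X$. We claim that the block $P$ drawn in step 5 satisfies
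$$\mathbb P(P\cap X\ne\emptyset)\ge p.\tag{2}$$
Call a block *hit* if it meets $X$. The list has at most $N(1+|Z|)$ entries if SUSPECTS returns at step 2, and at most $N(1+(2^r-1)+2^rt)$ entries otherwise. Both bounds are at most $LN$. It therefore suffices to show that the expected number of hit entries is at least $N/(32K^3)$.

If SUSPECTS returns at step 2, then $G[Z]\notin\mathcal C$ by Lemma 4 and C2. So $X$ meets $Z$ by C1, and at least $N$ entries are hit.

Otherwise, let $\widehat X$ be the union of the hit blocks and let $H=G-\widehat X$. By C1 and C2, $H$ has rank-width at most $\eta$. Call a block $P$ that is not hit *exposed* if $\rho_H(P)<\rho_G(P)$, and *intact* otherwise. Let $a\ge1$ be the number of hit blocks and $b$ the number of exposed blocks.

Step 1 of SUSPECTS contributes $a$ hit entries. If $P$ is exposed, then restricting the row space of $M[P,V\setminus P]$ to the columns $V(H)\setminus P$ is not injective. Some nonzero vector of that space is therefore supported in $\widehat X$. Hence step 3 contributes at least $b$ hit entries.

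If $P$ is intact, then on the rows $P$, each column in $\widehat X$ is a linear combination of the columns in $V(H)\setminus P$. The same holds on the rows of any $S\subseteq P$, so $\rho_H(S)=\rho_G(S)$. Thus intact blocks are titanic in $H$. By Lemma 2, applied in $H$ to singletons, each exposed block splits into at most $3^r<K$ *fragments* that are titanic in $H$. The intact blocks and the fragments form a partition $\mathcal R$ of $V(H)$ into at least $N-a$ titanic sets.

Call $Q$ a *small cluster* if it is a union of between $K$ and $2K$ intact blocks and $\rho_H(Q)\le2\eta$. Fix a largest family of disjoint small clusters, and let $c$ be its size.

If $|\mathcal R|\ge K$, Lemma 3 gives at least $(N-a)/(4K)$ disjoint groups, of which at most $Kb$ contain a fragment. So $c\ge(N-a)/(4K)-Kb$. If $|\mathcal R|<K$, then $N\le a+K-1\le Ka$. In both cases,
$$a+b+c\ge\frac{N}{4K^2}.\tag{3}$$

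Now take one of these $c$ small clusters $Q$. Its vertices have at most $2^{2\eta}=r$ distinct neighborhoods in $V(H)\setminus Q$. By (1), they have more than $r$ distinct neighborhoods in $V\setminus Q$. So there are $u,v\in Q$ that agree on $V(H)\setminus Q$ and disagree on some $x\in\widehat X$. We may take $u$ and $v$ to be representatives, since passing to a representative does not change a neighborhood outside $Q$.

With probability at least
$$\frac1{4K}\Big(1-\frac1{4K}\Big)^{2K}\ge\frac1{8K},$$
the seed contains $x$ and is disjoint from $Q$. In that event, the profiles of $u$ and $v$ are distinct and differ only within $\widehat X$. Whichever is removed first in step 6 has a teaching set that meets their symmetric difference. Step 7 then appends a hit block on behalf of $u$ or $v$.

Disjoint clusters have distinct representatives, so they account for distinct entries. By (3), the expected number of hit entries is at least
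$$a+b+\frac{c}{8K}\ge\frac{N}{32K^3},$$
which proves (2).

*Deletion phase.* Let $X$ now be an optimal solution for the current graph, whose weights are positive. For a hit block $P$, let $\tau_P$ be the type of $G[P\setminus X]$ and let $S_P=S(P,\tau_P)$. By Lemma 5, $(X\setminus P)\cup S_P$ is a solution. The optimality of $X$ and the minimality of $S_P$ give $w(S_P)=w(X\cap P)>0$. So $S_P$ is nonempty, $\lambda$ is well defined, and
$$\mathrm{OPT}(G-S_P)\le\mathrm{OPT}(G)-w(S_P).\tag{4}$$

Whichever pair $(P,\tau)$ is drawn, the expected weight deleted in step 6 is at most $\lambda$. By (2), with probability at least $p/m$ the block is hit and $\tau=\tau_P$. Given such a pair, (4) shows that the optimum falls by at least $\lambda$ in expectation. By C1, no deletion increases the optimum.

Conditional on the past, the expected weight deleted in a round is therefore at most $m/p$ times the expected decrease of the optimum. This also holds for the exact final step. Summing over rounds proves the bound, since the decreases add up to at most the initial optimum. The final step ensures that the output is a solution. ∎

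**Proof for R2:** MERGE makes fewer than $n$ merges. Each is found by trying $n^{O(K)}$ families, and by Lemma 2, testing a family takes a constant number of rank computations. Candidates are computed by Lemma 5. Shattered sets and teaching sets have constant size and are found by enumeration. So a round takes expected polynomial time.

Every block appears in the list. A candidate of weight $\lambda$ is therefore drawn with probability at least $1/(Lnm)$, and it is then deleted with certainty. There are at most $n$ deletions, so the expected number of rounds is $O(n^2)$. ∎

**Proof for R3:** Use unit weights, and in step 6 delete any nonempty candidate outright. Abandon the run if it would reach step 4 for the $(k+1)$-st time. By (2) and (4), each round deletes a nonempty subset of a current optimal solution with conditional probability at least $p/m$. If every round does so, the run stops at step 3 after at most $k$ such rounds and outputs an optimal solution. This has probability at least $(p/m)^k$, so $\lceil(m/p)^k\rceil$ independent runs suffice. ∎

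### 3.2. Rank-Width Deletion

To apply Theorem 1, we only need to check C1–C3. A *vertex-minor* of a graph is obtained by repeatedly deleting a vertex or complementing the subgraph induced on the neighborhood of a vertex.

**Theorem 2** *For every fixed $\eta\ge1$, WEIGHTED RANK-WIDTH-$\eta$ DELETION has a randomized polynomial-time $O(1)$-approximation algorithm. The unweighted problem has a randomized $2^{O(k)}n^{O(1)}$-time algorithm. In particular, weighted vertex deletion to distance-hereditary graphs can be approximated within a constant factor.*

**Proof:** C1 and C2 are immediate. The graphs of rank-width at most $\eta$ are characterized by finitely many excluded vertex-minors (Oum, 2005). Containing a fixed graph as a vertex-minor is expressible in $\mathrm{CMSO}_1$ (Courcelle & Oum, 2007), which gives C3. Finally, the distance-hereditary graphs are exactly those of rank-width at most one (Oum, 2005). ∎

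The form of both guarantees is best possible. Vertex deletion to any nontrivial hereditary class is MAX SNP-hard (Lund & Yannakakis, 1993). Under the Exponential Time Hypothesis, there is no $2^{o(k)}n^{O(1)}$ algorithm even for $\eta=1$ (Eiben et al., 2018).

### 3.3. Vertex-Minor Deletion

The results of Fomin et al. (2012) and Włodarczyk (2025) cover minor-closed classes that exclude a planar graph. For vertex-minors, the role of planar graphs is played by *circle graphs*, the intersection graphs of chords of a circle.

**Theorem 3** *The guarantees R1–R3 hold for every nonempty class $\mathcal C$ that is closed under vertex-minors and omits at least one circle graph.*

**Proof:** C1 is immediate. Excluding a circle graph as a vertex-minor bounds the rank-width by some $\eta$ (Geelen et al., 2023), which gives C2.

Deleting a vertex lowers rank-width by at most one. So every graph outside $\mathcal C$ has an induced subgraph outside $\mathcal C$ of rank-width at most $\eta+1$. Graphs of bounded rank-width are well-quasi-ordered under vertex-minors (Oum, 2008). Hence finitely many excluded vertex-minors characterize $\mathcal C$, and C3 follows as in Theorem 2. ∎

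### 3.4. Some Practical Considerations

The guarantees are theoretical, and we report no experiments. The constant $K$ is doubly exponential in $\eta$ and appears in the exponent of the running time. The number of types $m$ comes from a general logical construction and is also very large. A useful implementation would need types designed for the particular class, and a faster way to find merges.

## 4. Discussion

We have shown that comparing objects against a random seed finds the outliers of an unknown hierarchy often enough to give constant-factor and single-exponential algorithms. Several questions remain. Can the algorithms be derandomized? Can the ratio be made polynomial in $\eta$, and the degree of the running time independent of $\eta$? Does the sampling bound (2) help in constructing a polynomial kernel?

A different direction is to allow corrupted similarities in place of corrupted objects. This leads to edge editing to bounded rank-width. Our deletion phase does not apply there, because a mistaken edit can increase the optimum while a mistaken vertex deletion cannot.

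## A. Technical Lemmas

Lemmas 1 and 2 hold in any graph.

**Lemma 1** *Let $P$ be a nonempty vertex set and $A$ any vertex set.*

*(a) If $P\cap A$ is not weak in $P$, then $\rho(A\cup P)\le\rho(A)$. If $P\setminus A$ is not weak in $P$, then $\rho(A\setminus P)\le\rho(A)$.*

*(b) If $P$ is titanic, it is not covered by three or fewer weak subsets, even overlapping ones.*

**Proof:** Submodularity gives $\rho(A\cup P)\le\rho(A)+\rho(P)-\rho(P\cap A)$. This proves the first claim of (a), and the second follows by complementing $A$.

For (b), suppose there is such a cover. Allowing repetition, choose a cover by three weak sets $S_1,S_2,S_3$ of least total size. Since $P$ is titanic, two of them intersect, say $S_1$ and $S_2$. Symmetry and submodularity give
$$\rho(S_1\setminus S_2)+\rho(S_2\setminus S_1)\le\rho(S_1)+\rho(S_2).$$
So one of the two differences is weak. Substituting it for the corresponding set gives a smaller cover, a contradiction. ∎

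**Lemma 2** *Let $Q$ be the union of a nonempty family $\mathcal Q$ of disjoint titanic sets. If $Q$ is not titanic, it can be partitioned into three weak subsets, each a union of members of $\mathcal Q$. Moreover, $\mathcal Q$ can always be divided into at most $3^{\rho(Q)}$ groups whose unions are titanic and have cut-rank at most $\rho(Q)$.*

**Proof:** Let $A_1,A_2,A_3$ partition $Q$ into sets that are weak in $Q$, and let $P\in\mathcal Q$. We find an index $i$ such that neither $P\cap A_i$ nor any $P\setminus A_j$ with $j\ne i$ is weak in $P$.

If some $P\setminus A_i$ is weak in $P$, this $i$ works by Lemma 1(b), because each of the sets in question covers $P$ together with $P\setminus A_i$. Otherwise, choose any $i$ for which $P\cap A_i$ is not weak. One exists because $P$ is titanic.

Move all of $P$ into $A_i$. By Lemma 1(a), none of the three cut-ranks increases. Doing this for each $P$ in turn proves the first claim.

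The second claim follows by induction on $\rho(Q)$. If $Q$ is titanic, one group suffices. Otherwise, apply induction to the nonempty sets among the three just obtained, each of which has cut-rank at most $\rho(Q)-1$. ∎

**Lemma 3** *Let $H$ have rank-width at most $\eta$, and let $\mathcal R$ partition $V(H)$ into at least $K$ titanic sets. Then $\mathcal R$ has at least $|\mathcal R|/(4K)$ disjoint subfamilies, each with between $K$ and $2K$ members and with a union of cut-rank at most $2\eta$.*

**Proof:** Fix a rank decomposition $T$ of width at most $\eta$. A *half-tree* is a component $h$ of $T-e$ for some edge $e$, and $V_h$ is the set of leaves of $T$ in $h$. Say that $h$ is *weak for* $P\in\mathcal R$ if $P\cap V_h$ is weak in $P$.

We first give each $P$ a *position*. This is either a leaf in $P$ that lies in no half-tree weak for $P$, or an edge neither of whose ends lies in such a half-tree. If $\rho(P)=0$, nothing is weak and any leaf in $P$ will do.

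Suppose $\rho(P)>0$. By Lemma 1(b), no two weak half-trees cover $T$, so their complements are pairwise intersecting subtrees. By the Helly property of subtrees, some node $z$ lies in no weak half-tree.

- If $z$ is a leaf, the half-tree $\{z\}$ is not weak. Since the empty set is weak in $P$, we have $z\in P$. We use $z$ as the position.
- If $z$ is internal, the three half-trees hanging from $z$ partition $P$, so one of them is not weak. Let $zz'$ be the edge leading to it. It is the only half-tree that contains $z'$ but not $z$, so $zz'$ is a valid position.

Subdivide each edge once for each set positioned on it. In the resulting tree $T'$, every $P\in\mathcal R$ has its own *marked* node, either a leaf or a subdivision node.

Let $h'$ be a half-tree of $T'$, and let $U(h')$ be the union of the sets marked in $h'$. We claim that
$$\rho(U(h'))\le\eta.\tag{5}$$
Let $h$ be the half-tree of $T$ formed by the original nodes in $h'$. If $P$ is marked in $h'$, then $h$ contains its leaf or an end of its edge, so $P\cap V_h$ is not weak. If $P$ is marked outside $h'$, then $P\setminus V_h$ is not weak, for the same reason.

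Starting from $V_h$, add each set of the first kind and remove each set of the second kind. The sets are disjoint, so each step leaves the intersections with the other sets unchanged. By Lemma 1(a), the cut-rank never increases. This proves (5).

Finally, root $T'$ at a leaf, so that every node has at most two children. Repeatedly cut off a lowest rooted subtree with at least $K$ marked nodes. Each has at most $2K-1$ marked nodes. This produces $q\ge1$ subtrees, and possibly a remainder with fewer than $K$ marked nodes. Thus $|\mathcal R|\le2K(q+1)$.

Contracting each of these pieces gives a tree on at most $q+1$ nodes, of which at most $(q-1)/2$ have degree three or more. So at least $(q+1)/2\ge|\mathcal R|/(4K)$ of the $q$ subtrees have at most two boundary edges. For each of them, the union of the sets marked inside is the complement of a union of at most two sets $U(h')$. By (5), symmetry and submodularity, its cut-rank is at most $2\eta$. ∎

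**Lemma 4** *In a graph of rank-width at most $\eta$, the neighborhoods shatter no set of size greater than $3\eta+3$.*

**Proof:** Let $S$ be shattered, with $s=|S|\ge2$. Some split $(A,B)$ of an optimal decomposition has at most $2s/3$ members of $S$ on each side. Otherwise, orient each edge toward the side with more than $2s/3$ members. A sink would be an internal node whose three branches each contain fewer than $s/3$ members, which is impossible.

The vertices in $A$ have at most $2^\eta$ neighborhoods in $B$, and hence at most $2^{\eta+2s/3}$ neighborhoods in $S$. The same holds for $B$. Thus $2^s\le2^{\eta+1+2s/3}$, so $s\le3\eta+3$. ∎

**Lemma 5** *The candidates of all blocks produced by MERGE can be computed in polynomial time. If there is at most one block, so can an optimal solution. Moreover, if $X$ is a solution, $P$ is a block, and $G[P\setminus X]$ has type $\tau$, then $(X\setminus P)\cup S(P,\tau)$ is a solution.*

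**Proof:** We compute candidates for every set created by MERGE, starting with the singletons. Each such set has at most $2^r$ colors.

Suppose $P$ was merged from $P_1,\dots,P_j$, where $j\le2K$. Adjacency between $P_i$ and $P_{i'}$, for $i\ne i'$, depends only on the colors of the endpoints. Each color of $P_i$ lies within one color of $P$. So for any $S\subseteq P$, the colored graph $G[P\setminus S]$ is built from the colored graphs $G[P_i\setminus S]$ by moving them to disjoint palettes, taking their disjoint union, adding edges between colors, and recoloring.

These operations use at most $\ell$ colors and do not depend on $S$. By F2, the types of the $j$ smaller graphs determine the type of the result. Since weights add, we obtain every candidate of $P$ by trying the at most $m^{2K}$ combinations of candidates of the $P_i$.

If $V$ is the only block, an optimal solution is the lightest candidate whose type indicates membership in $\mathcal C$. If there is no block, the graph is empty and nothing needs to be deleted.

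For the last claim, color $V\setminus P$ by neighborhoods in $P$, using at most $2^r$ new colors. For any $S\subseteq P$, the graph $G-((X\setminus P)\cup S)$ is built from $G[P\setminus S]$ and $G[V\setminus(P\cup X)]$ by a disjoint union and edge additions that do not depend on $S$. By F2, its membership in $\mathcal C$ is the same for $S=X\cap P$ and for $S=S(P,\tau)$. ∎
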